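\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hmargin=2.8cm,vmargin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\ul}{\underline\lambda}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pen}{\operatorname{pen}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{The Exact Sample Size for Feature Selection in High-Dimensional Data Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse clustering seeks the few features that carry the group structure of a high-dimensional data set. Chang, Wang, Li and Xu showed that their $\ell_0$-k-means finds the $s$ relevant features among $p$ in a Gaussian mixture with $n$ samples. Their theorem assumes that all relevant features share one fixed profile of cluster means, that $s$ is large, that $p\le sn$, and that $\log p$ is below a small multiple of $n$. Later work gave minimax rates, up to constant or logarithmic factors.

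In this article we find the required sample size together with its exact constant. The number of clusters is fixed and the between-cluster covariance is well conditioned on its range. The sparsity, the dimension and the strengths of the individual features are arbitrary, and the clusters may overlap to any degree. We define a critical sample size $n^*$ and prove that with $(1+\epsilon)n^*$ samples a soft version of $\ell_0$-k-means selects exactly the relevant features, without knowing $s$, the weights or the centers. With $(1-\epsilon)n^*$ samples, and unless nearly all features are relevant, every method fails with probability tending to one. We also give a regime in which $n^*$ is attained in polynomial time. For the original $\ell_0$-k-means we relax $p\le sn$ to $p\le cs^2n$ and replace the constant $258$ in its exponent by any number above $8$, which is optimal.
\end{abstract}

\section{Introduction}
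When a data set with many features splits into groups, the split is often visible in only a few of them. The remaining noise features blur the distances on which clustering relies. Identifying the relevant features is therefore useful for clustering, and it is often the scientific goal itself. The task is harder than its supervised counterpart, because relevance is defined through labels that are not observed.

Several approaches have been proposed. Model-based methods compare or penalize mixture likelihoods \cite{RD,PS}. Witten and Tibshirani \cite{WT} maximize a weighted Between-Cluster Sum of Squares (BCSS). Chang, Wang, Li and Xu \cite{CWLX} put an $\ell_\infty/\ell_0$ constraint on the weights and call the result $\ell_0$-k-means. Their main theorem (Theorem 5 of the 2014 preprint) concerns a mixture in which each of $s$ relevant features has the same fixed cluster means, with between-cluster variance $\sigma^2$. It asserts feature selection consistency when
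\begin{equation}\label{old}
s\ge\kappa,\qquad p\le sn,\qquad p=o\big(\exp(n\sigma^2/258)\big),
\end{equation}
where $\kappa$ is a constant.\footnote{Our $s$ is their $p^*$. They write $\sum_k\pi_k\mu_k^2$ for $\sigma^2$. Their proof drops the grand mean and BCSS is translation invariant, so we read their statement with $\sum_k\pi_k\mu_k=0$.} The journal version proves a screening property.

On the theoretical side, the order of magnitude of the required signal has since been studied closely. For two clusters, following Azizyan, Singh and Wasserman \cite{ASW}, Verzelen and Arias-Castro \cite{VAC} obtained rates for selecting all but a vanishing fraction of the relevant features when these have comparable strengths. Jin, Ke and Wang \cite{JKW} found the phase diagram for that task at the level of powers of $p$. Even, Giraud and Verzelen \cite{EGV} treat sparse clustering with many clusters, up to logarithmic factors. Sufficient conditions for hard-thresholding methods appear in \cite{RZ,ZZF}, and estimation rates for penalized likelihood in \cite{PRH}. Exact constants for selection are known in other models: the Gaussian sequence model \cite{BNST}, and hidden submatrices and communities \cite{BIS,HWX}. We know of no published result that gives them for clustering.

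In this paper we determine the threshold for each individual mixture in a broad class. A single formula covers well-separated clusters, clusters with constant overlap, and clusters so close that the labels cannot be estimated at all. It accounts for two obstructions. A group of relevant features may be indistinguishable from a group of noise features, or one relevant feature may be outranked by one noise feature.

Several ingredients are borrowed. The pairing of a group condition with an individual condition, and the plan of making a rough selection and then testing withheld coordinates, come from Hajek, Wu and Xu \cite{HWX}. Conditions indexed by subsets of the support appear in \cite{SC}. We also use the relation between information and estimation error of \cite{GSV}, the likelihood-ratio bound behind \cite{BC}, moment tensors as in \cite{DWYZ}, and truncated likelihood ratios as in \cite{IS}. The new work lies in handling columns that depend on each other through hidden labels. For the upper bound we must learn the best predictor of the labels at no first-order cost. For the lower bound we shift one column along its posterior mean.

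Section \ref{sec2} defines the critical sample size, presents the method and states the theorems. Section \ref{sec3} evaluates the threshold on the model of \cite{CWLX}. Section \ref{sec4} concludes, and Section \ref{sec5} is an appendix containing the proofs.

\section{Sparse Clustering at the Critical Sample Size}\label{sec2}
\subsection{Notion and Notations}
The data matrix $\bX\in\mathbb R^{n\times p}$ has rows $\bx_i$ and columns $\bX_j$. The rows are independent copies of
\begin{equation}\label{model}
x=\bar\theta+\theta_z+\xi,\qquad \PP(z=k)=\pi_k\ \ (1\le k\le K),\qquad \sum_k\pi_k\theta_k=0,
\end{equation}
where $\xi\sim\mathcal N(0,I_p)$ is independent of the label $z$. Put $\Sigma=\sum_k\pi_k\theta_k\theta_k^\top$ and $\sigma_j^2=\Sigma_{jj}$. The \emph{relevant features} form the set $S=\{j:\sigma_j>0\}$, of size $s\ge1$. The others are \emph{noise features}. A set used as a subscript restricts to those features. We write
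\[
\lambda_A=\sum_{j\in A}\sigma_j^2,\qquad \lambda=\lambda_S,\qquad \ul=\min(1,\lambda).
\]
Throughout we assume that $K$ and $c_0>0$ are fixed and that
\begin{equation}\label{A}
\min_k\pi_k\ge c_0,\qquad\text{every nonzero eigenvalue of $\Sigma$ is at least $c_0\lambda$.}
\end{equation}
The eigenvalue condition is automatic when the centers are collinear. This includes every mixture with $K=2$, and the model of \cite{CWLX}. The condition does not force the $\sigma_j$ to be comparable.

Limits are taken along arbitrary sequences of models with $n,p\to\infty$, and \emph{whp} means with probability tending to one. The number $\epsilon\in(0,1)$ is fixed. Unless stated otherwise, the positive constants $c,C$ depend only on $K,c_0,\epsilon$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\bar\bx$ is the sample mean, and $H=I_n-n^{-1}\mathbf1\mathbf1^\top$.

For a partition $\cC$ of the samples into $K$ nonempty clusters, let $\bP_\cC$ be the projection onto the span of the centered cluster indicators. The BCSS of feature $j$ is $a_j(\cC)=\|\bP_\cC\bX_j\|^2$. With its tuning parameter set to $s$, the $\ell_0$-k-means problem is
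\begin{equation}\label{l0}
\max_{\cC,\ |V|=s}\ \sum_{j\in V}a_j(\cC).
\end{equation}
The algorithm of \cite{CWLX} starts from $V=[p]$. It alternates between maximizing over $\cC$ and resetting $V$ to the $s$ features with the largest $a_j(\cC)$. As in their analysis, we take the maximization over $\cC$ to be exact.

\subsection{Reformulation of Feature Strength}
The variance $\sigma_j^2$ measures the strength of a feature when the labels are known. Without labels, two other quantities take its place.

\begin{definition}
For $A\subseteq S$, let $D(A)$ be the Kullback--Leibler divergence of the law of $x_A$ from $\mathcal N(\bar\theta_A,I)$. The \emph{information} of a group $T\subseteq S$ and the \emph{visible variance} of a feature $j\in S$ are
\[
d_T=D(S)-D(S\setminus T),\qquad J_j=\Var\big(\E[\theta_{zj}\mid x]\big).
\]
\end{definition}

Both are Gaussian integrals in at most $K-1$ dimensions. Let $J_{(1)}\le\dots\le J_{(s)}$ be the ordered visible variances.

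\begin{definition}
The \emph{critical sample size} is $n^*=\max(n_{\rm grp},n_{\rm ind})$, where
\[
n_{\rm grp}=\max_{\emptyset\ne T\subseteq S}\frac{|T|\log(p/s)}{d_T},\qquad
n_{\rm ind}=\max_{1\le t\le s}\frac{2(\sqrt{\log p}+\sqrt{\log t})^2}{J_{(t)}}.
\]
\end{definition}

\subsection{A New Criterion and Soft $\ell_0$-k-means}
For a candidate mixture $\vartheta=(\pi',\theta')$, let
\[
L_\vartheta(x)=\sum_k\pi'_k\exp\big(\langle\theta'_k,x\rangle-\|\theta'_k\|^2/2\big).
\]
For $V\subseteq[p]$, define a distribution $\Pi_V$ on candidates as follows. Draw $\pi'$ uniformly from the simplex, and independently draw an integer $m\ge1$ with probability $2^{-m}$. Draw $\tilde\theta_1,\dots,\tilde\theta_K$ independently and uniformly from the ball of radius $R_m=2^mn^{-1/4}$ in $\mathbb R^V$. Set $\theta'_k=\tilde\theta_k-\sum_l\pi'_l\tilde\theta_l$. Our criterion is
\begin{equation}\label{F}
F(V)=\log\int\prod_{i=1}^nL_\vartheta(\bx_i-\bar\bx)\,\Pi_V(d\vartheta),\qquad F(\emptyset)=0.
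\end{equation}
If the averages over labels and centers are replaced by maxima, $F(V)$ becomes $\frac12\max_\cC\sum_{j\in V}a_j(\cC)$. Thus \eqref{F} is a soft form of \eqref{l0}. Set
\[
N=\min(n,\log p),\qquad \eta=1/\log N,\qquad \pen(k)=(1+\eta)k\log(e^3p/k),\qquad\pen(0)=0.
\]

We attach two more objects to $V$. The $p\times p$ matrix $\hat\Sigma_V$ equals $n^{-1}\bX^\top H\bX-I$ on $V\times V$ and is zero elsewhere. The projection $\bP_V$ is built from the first $\min(K-1,|V|)$ principal component scores $H\bX_Vw$, where $w$ runs over the leading unit eigenvectors of $\bX_V^\top H\bX_V$. Cut each score at the points of $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. Together these cuts partition the samples into cells. Then $\bP_V$ projects onto the span of the scores and the centered cell indicators.

\begin{algorithm}[htb]
\caption{Soft $\ell_0$-k-means selection}\label{alg}
\textbf{Input:} the data matrix $\bX$ and the number $K$.\quad \textbf{Output:} a set $\hat S$.
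\begin{algorithmic}[1]
\STATE For $j=0,1,\dots,p$, let $V_j$ maximize $F(V)-\pen(|V|)$ over $V\subseteq[p]\setminus\{j\}$.
\STATE Put $j\in[p]$ in $\hat S$ if $\|\bP_{V_j}\bX_j\|>\sqrt{\operatorname{rank}\bP_{V_j}}+\sqrt{2\log(p/\eta)}$.
\STATE Also put $j$ in $\hat S$ if $(\hat\Sigma_{V_0})_{jj}>\eta^2\|\hat\Sigma_{V_0}\|$.
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule, so $\bP_{V_j}$ does not depend on $\bX_j$. Step 2 tests each feature against the structure found in the other features. Step 3 catches features so dominant that this structure could disappear without them.

\subsection{Theoretical Analysis}
The first two theorems are our main result.

\begin{theorem}[Feature Selection Consistency]\label{up}
If $n\ge(1+\epsilon)n^*$, then the output of Algorithm \ref{alg} satisfies $\PP(\hat S=S)\to1$.
\end{theorem}

\begin{theorem}[Impossibility]\label{low}
Suppose that $n\le(1-\epsilon)n^*$, that $\log(p-s)/\log p\to1$ and that $\bar\theta=0$. Let the columns of $\bX$ be presented in a uniformly random order. Then every selector finds the set of relevant columns with probability tending to $0$. The selector may be randomized and may know everything about the model except that order.
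\end{theorem}

We add three comments.
\begin{itemize}
\item The bounds match for each sequence of mixtures, and not only in the worst case over a class. Ignorance of $s$, $\pi$, $\bar\theta$ and the centers costs nothing to first order.
\item No further relation among $n$, $p$ and $s$ is imposed. The sparsity may be $1$ or $p/2$, and $\log p$ may exceed $n$. The separation $\lambda$ may tend to $0$, stay bounded or diverge.
\item Theorem \ref{low} applies, for any $\bar\theta$ and without shuffling, to every translation invariant method that treats the features symmetrically.
\end{itemize}

Step 1 is an exhaustive search. Computational barriers are expected in very sparse regimes \cite{LWB,EGV}. In the following regime the search can be omitted.

\begin{theorem}[Polynomial Time]\label{poly}
Suppose that $n\ge(1+\epsilon)n_{\rm ind}$, $p=o(n\lambda^2)$ and $\max_j\sigma_j^2=o(\lambda)$. Then Step 2 alone, run with $V_j=[p]\setminus\{j\}$, returns $S$ whp.
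\end{theorem}

Finally we return to the unmodified method. The model of \cite{CWLX} is
\begin{equation}\label{CW}
x_j=\mu_z1_{\{j\le s\}}+\xi_j,\qquad \sigma^2=\Var(\mu_z),
\end{equation}
with fixed weights $\pi$ and fixed distinct numbers $\mu_1,\dots,\mu_K$.

\begin{theorem}[Original $\ell_0$-k-means]\label{orig}
In model \eqref{CW} there is a constant $\kappa=\kappa(\epsilon,\pi,\mu)$ with the following property. If $n\to\infty$, $s\ge\kappa$ and
\begin{equation}\label{new}
n\sigma^2\ge2(1+\epsilon)\big(\sqrt{\log p}+\sqrt{\log s}\big)^2,
\end{equation}
then whp:
\begin{itemize}
\item[(I)] every maximizer of \eqref{l0} has $V=S$;
\item[(II)] provided that also $p\le s^2n/\kappa$, the alternating algorithm selects $S$ at every iteration.
\end{itemize}
\end{theorem}

Condition \eqref{new} holds whenever $\log p\le n\sigma^2/(8+8\epsilon)$. Since $J_j\le\sigma^2$, Theorem \ref{low} shows that the constant in \eqref{new} cannot be lowered. Taking $s=\lfloor p/2\rfloor$ shows the same for the constant $8$. We do not compute $\kappa$, which need not equal the constant in \eqref{old}. Theorem \ref{up} needs no lower bound on $s$.

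\section{Evaluation of the Threshold}\label{sec3}
In model \eqref{CW} the threshold reduces to a scalar function. Here $\lambda=s\sigma^2$. Let $\zeta=(\mu_z-\E\mu_z)/\sigma$, let $\xi_0$ be an independent standard normal variable, and put
\[
q(t)=\Var\big(\E[\zeta\mid\sqrt t\,\zeta+\xi_0]\big),\qquad \bar q(\lambda)=\frac1\lambda\int_0^\lambda q(t)\,dt.
\]
Then $J_j=\sigma^2q(\lambda)$, and identity \eqref{immse} below gives $d_T=\frac12\int_{\lambda-\lambda_T}^\lambda q$. As $q$ is nondecreasing, $d_T/|T|$ is smallest at $T=S$. Therefore
\begin{equation}\label{explicit}
n^*=\frac2{\sigma^2}\max\left\{\frac{\log(p/s)}{\bar q(s\sigma^2)},\ \frac{(\sqrt{\log p}+\sqrt{\log s})^2}{q(s\sigma^2)}\right\}.
\end{equation}
This formula remains valid when the $\mu_k$ vary with $n$. By Lemma \ref{info} and \eqref{lin}, $q(t)\sim t$ as $t\to0$ and $q(t)\to1$ as $t\to\infty$. This gives the two extremes.
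\begin{center}
\begin{tabular}{ll}
\toprule
Regime & $n^*$, up to a factor $1+o(1)$\\
\midrule
$s\sigma^2\to\infty$ & $2(\sqrt{\log p}+\sqrt{\log s})^2/\sigma^2$\\[2pt]
$s\sigma^2\to0$ & $\max\{4\log(p/s),\,2(\sqrt{\log p}+\sqrt{\log s})^2\}/(s\sigma^4)$\\
\bottomrule
\end{tabular}
\end{center}
The first row is the threshold of the sequence model \cite{BNST}, to which the problem reduces if the labels and the $\mu_k$ are known. In the second row the two terms cross at $s=p^{1/9}$, as they do for a hidden Gaussian community \cite{HWX}. Between these regimes the threshold depends on the law of $\mu_z$ through $q$.

Formula \eqref{explicit} also shows that Theorem \ref{up} covers the regime \eqref{old}. Under \eqref{old}, bounded $s$ gives $n^*=O(\log n)$, and $s\to\infty$ gives $n^*\le(8/258+o(1))n$.

\section{Conclusion}\label{sec4}
We have replaced a sufficient condition for feature selection consistency by a sharp threshold.
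\begin{itemize}
\item The sample size needed for exact selection is $(1+o(1))n^*$, at every level of separation and for unequal feature strengths.
\item One procedure attains it given only $K$. A spectral version attains it when $p=o(n\lambda^2)$ and no feature dominates.
\item The original $\ell_0$-k-means criterion attains it in model \eqref{CW} as $s\to\infty$.
\end{itemize}
The results are asymptotic and assume a known spherical noise covariance. We make no claim about finite-sample performance. The threshold for growing $K$, or without the eigenvalue condition in \eqref{A}, is not settled here. Neither is the threshold of the hard criterion \eqref{l0} for overlapping clusters.

\section{Appendix: Proofs}\label{sec5}
\subsection{Complement Lemmas}
All our procedures are translation invariant, so we take $\bar\theta=0$ except in the proof of Theorem \ref{orig}. Inequalities are asserted for large $N$. To prove that a probability converges we may pass to subsequences.

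Let $r\le K-1$ be the rank of $\Sigma$. Write $\Sigma=W\Lambda W^\top$ with $W^\top W=I_r$ and $c_0\lambda I\preceq\Lambda\preceq\lambda I$. Let $B=W\Lambda^{1/2}$ have rows $b_j$, so that $\|b_j\|=\sigma_j$. Then $\theta_z=B\zeta_z$, where $\E\zeta_z=0$, $\E\zeta_z\zeta_z^\top=I_r$ and $\|\zeta_k\|\le C$. In matrix form $\bX=\bZ B^\top+\Xi$, where $\bZ$ has rows $\zeta_{z_i}$ and $\Xi$ is the noise.

Besides the inequalities of Pinsker and Bernstein, we use these standard facts.
\begin{itemize}
\item[(F1)] \cite{GSV} For a bounded random vector $\theta$ and an independent standard Gaussian $\xi$, the mutual information satisfies $I(\theta;\theta+\xi)=\frac12\int_0^1\E\|\theta-\E[\theta\mid\sqrt t\theta+\xi]\|^2dt$.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2y}$ with probability at most $e^{-y}$.
\item[(F3)] \cite{V} If $G$ is an $a\times b$ standard Gaussian matrix and $k\ge b$, then $\|G^\top G-aI\|\le C(\sqrt{ak}+k)$ with probability at least $1-2e^{-k}$.
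\item[(F4)] \cite{DK} Let a positive semidefinite matrix of rank $r$ have nonzero eigenvalues at least $g$, and let $W$ be an orthonormal basis of its range. After a symmetric perturbation of norm $\Delta\le g/4$, the top $r$-dimensional eigenspace has an orthonormal basis within $C\Delta/g$ of $W$.
\end{itemize}

For $u\in\mathbb R^K$, write $|u|$ for the maximum norm.

\begin{lemma}\label{lse}
Let $\pi'$ be a probability vector and $\Phi(u)=\log\sum_k\pi'_ke^{u_k}$. Then
\begin{itemize}
\item[(a)] $|\Phi(u+v)-\Phi(u)|\le|v|$;
\item[(b)] $|\Phi(u+v)-\Phi(u)-\langle\pi',v\rangle|\le|v|(|u|+|v|)$;
\item[(c)] $|\partial_k\Phi(u)-\pi'_k(1+u_k-\langle\pi',u\rangle)|\le C|u|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The derivatives of $\Phi$ at $u$ are cumulants under weights proportional to $\pi'_ke^{u_k}$. Hence $|\langle\nabla\Phi,v\rangle|\le|v|$, $|v^\top\nabla^2\Phi\,v'|\le|v||v'|$, and the third derivatives are bounded. Apply Taylor's formula, noting that $\nabla\Phi(0)=\pi'$.
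\end{proof}

We have $\log L_\vartheta=\Phi(u_\vartheta)$ with $u_\vartheta(x)_k=\langle\theta'_k,x\rangle-\|\theta'_k\|^2/2$. All our candidates are centered, so $\langle\pi',u_\vartheta\rangle$ does not depend on $x$. For $A\subseteq S$, let $u_A$ and $L_A$ refer to the true parameter with the coordinates outside $A$ set to zero. Thus $L_A$ is the density of $x_A$ relative to the standard Gaussian law. Put $\ell_T=\log(L_S/L_{S\setminus T})$, so that $\E\ell_T=d_T$.

\begin{lemma}\label{info}
Let $T\subseteq S$, $A=S\setminus T$ and $j\in S$. Put $J_j(A)=\Var(\E[\theta_{zj}\mid x_A])$. Then
\begin{itemize}
\item[(i)] $c\lambda_T\ul\le d_T\le\frac12\sum_{l\in T}J_l\le C\lambda_T\ul$, and in particular $J_j\asymp\sigma_j^2\ul$;
\item[(ii)] $0\le J_j-J_j(A)\le CJ_j\sqrt{\lambda_T/\lambda}$;
\item[(iii)] $\Var(\ell_T)\le C(d_T+d_T^2)$;
\item[(iv)] if $\lambda\to0$, then $J_j=(1+o(1))b_j^\top\Lambda b_j$ uniformly in $j$.
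\end{itemize}
\end{lemma}
\begin{proof}
Suppose we observe $y=B'\zeta_z+\xi$. The best linear predictor of $\zeta_z$ has error covariance $(I+B'^\top B')^{-1}$. Hence, for every $b\in\mathbb R^r$,
\begin{equation}\label{lin}
B'^\top B'\succeq\tfrac12c_0\lambda I\quad\Longrightarrow\quad
\|b\|^2-\Var\big(\E[b^\top\zeta_z\mid y]\big)\le\frac{\|b\|^2}{1+c_0\lambda/2}.
\end{equation}
Since $D(A)=\lambda_A/2-I(z;x_A)$, fact (F1) applied conditionally on $x_A$ gives
\begin{equation}\label{immse}
d_T=\frac{\lambda_T}2-I(z;x_T\mid x_A)=\frac12\int_0^1\sum_{l\in T}\Var\big(\E[\theta_{zl}\mid x_A,\sqrt t\,\theta_{z,T}+\xi_T]\big)\,dt.
\end{equation}
In particular $I(z;x_T\mid x_A)\le\lambda_T/2$. As $|\theta_{kj}|\le C\sigma_j$, Pinsker's inequality gives
\begin{equation}\label{pins}
J_j-J_j(A)=\E\big(\E[\theta_{zj}\mid x]-\E[\theta_{zj}\mid x_A]\big)^2\le C\sigma_j^2I(z;x_T\mid x_A)\le C\sigma_j^2\lambda_T.
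\end{equation}

(i) The observation in \eqref{immse} can be simulated from $x$, so the $l$th variance is at most $J_l$. For $t\ge1/2$ it is at least $c\sigma_l^2\ul$, by \eqref{lin}. Finally $J_l\le\sigma_l^2$, and \eqref{pins} with $A=\emptyset$ gives $J_l\le C\sigma_l^2\lambda$.

(ii) We may assume $\lambda_T\le c_0\lambda/2$. Then \eqref{lin} applies to $x_A$. Together with \eqref{pins} it gives $J_j-J_j(A)\le C\sigma_j^2\min(\lambda_T,1/\lambda)\le C\sigma_j^2\ul\sqrt{\lambda_T/\lambda}$.

(iii) We have $\ell_T=\Phi(u_A+u_T)-\Phi(u_A)$ and $(\E|u_T|^4)^{1/4}\le C(\sqrt{\lambda_T}+\lambda_T)$, and similarly for $u_A$. If $\lambda>1$, Lemma \ref{lse}(a) gives $\E\ell_T^2\le C(\lambda_T+\lambda_T^2)$. If $\lambda\le1$, Lemma \ref{lse}(b) gives $\Var(\ell_T)\le C\lambda_T\lambda$. Now use (i).

(iv) By Lemma \ref{lse}(c), $\E[\zeta_z\mid x]=\sum_k\zeta_k\partial_k\Phi(u_S)$ differs from $B^\top x$ by $O(\lambda)$ in $L^2$. The covariance of $B^\top x$ is $\Lambda+\Lambda^2$, and $\Lambda\succeq c_0\lambda I$.
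\end{proof}

In the next three lemmas we assume $n\ge n_{\rm ind}$, and we set
\[
M=n\lambda\ul,\qquad\delta=N^{-1/4},\qquad h(k)=k\log(e^2p/k),\qquad h(0)=0.
\]
Summing $nJ_j\ge2\log p$ over $S$ gives $s\log p\le CM$. Also, $\sqrt n\lambda$ equals $\sqrt M$ if $\lambda\le1$ and $M/\sqrt n$ otherwise. Together with $\binom pk\le(ep/k)^k$, these facts give
\begin{equation}\label{small}
1\le s\le\frac{CM}N,\qquad \sqrt n\,\lambda\le\frac{CM}{\sqrt N},\qquad\sum_{U\subseteq[p]}e^{-h(|U|)}\le2.
\end{equation}

\begin{lemma}\label{crit}
Whp, for all $A\subseteq S$ and $U\subseteq S^c$,
\[
F(A)\ge nD(A)-3\delta M,\qquad F(A\cup U)\le nD(A)+h(|U|)+2\delta M.
\]
\end{lemma}
\begin{proof}
Let $\E_0$ denote expectation for standard Gaussian data.

\emph{Step 1: candidates near the truth.} Let $m$ be the least positive integer with $R_m\ge2\max_k\|\theta_k\|$. Since $n\lambda^2\ge M\to\infty$, we have $R_m\asymp\sqrt\lambda$ and $m\le C\sqrt n\lambda$. Let $\nu_A$ be $\Pi_A$ conditioned on drawing this $m$, on $|\pi'-\pi|\le1/N$, and on $\|\tilde\theta_k-\theta_{k,A}\|\le R_m/N$ for all $k$. By \eqref{small}, the conditioning event has probability at least
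\begin{equation}\label{mass}
c\,2^{-m}N^{-K(s+1)}\ge e^{-\delta M/2}.
\end{equation}
On this event $\|\theta'_k-\theta_{k,A}\|\le C\sqrt\lambda/N$. We claim that every such candidate satisfies
\begin{equation}\label{bias}
\E\log L_\vartheta(x)\ge D(A)-C\lambda\ul/N.
\end{equation}
If $\lambda>1$, Lemma \ref{lse}(a) gives $\E|\log L_\vartheta-\log L_A|\le\E|u_\vartheta-u_A|+C/N\le C\lambda/N$. Now let $\lambda\le1$. The difference $D(A)-\E\log L_\vartheta$ is a Kullback--Leibler divergence. It is at most the symmetrized divergence $\E_0[(L_A-L_\vartheta)(\log L_A-\log L_\vartheta)]$. By Lemma \ref{lse}(b), each logarithm has standard deviation at most $C\lambda$ under $\E_0$. The factor $L_A-L_\vartheta$ has mean zero. Expanding the identity $\E_0e^{\langle a+b,x\rangle-\|a\|^2/2-\|b\|^2/2}=e^{\langle a,b\rangle}$ gives
\[
\E_0(L_A-L_\vartheta)^2=\sum_{l\ge2}\frac1{l!}\Big\|\sum_k\big(\pi_k\theta_{k,A}^{\otimes l}-\pi'_k(\theta'_k)^{\otimes l}\big)\Big\|_F^2
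\le\sum_{l\ge2}\frac{(C\lambda)^l}{l!\,N^2}\le\frac{C\lambda^2}{N^2}.
\]
The terms $l=0,1$ vanish because both mixtures are centered. The Cauchy--Schwarz inequality now proves \eqref{bias}.

\emph{Step 2: concentration.} Let $f$ range over the at most $2^{s+1}$ functions $\log L_A$ and $\int\log L_\vartheta\,d\nu_A$. We claim that whp, for all of them,
\begin{equation}\label{conc}
\Big|\sum_if(\bx_i)-n\E f\Big|\le\delta M,\qquad\Big|\sum_if(\bx_i-\bar\bx)-\sum_if(\bx_i)\Big|\le\delta M.
\end{equation}
Lemma \ref{lse}(a,b) gives $|\E[f\mid z=k]|\le C\lambda$. The label frequencies are within $O_P(n^{-1/2})$ of $\pi$. So conditioning on the labels changes the mean of $\sum_if(\bx_i)$ by $O_P(\sqrt n\lambda)=o_P(\delta M)$, uniformly in $f$.

Condition on the labels. If $\lambda>1$, the sum is a $C\sqrt{n\lambda}$-Lipschitz function of $\Xi$. If $\lambda\le1$, Lemma \ref{lse}(b) shows that each term has sub-exponential norm at most $C\lambda$. By (F2) or Bernstein's inequality, a deviation of $\delta M/2$ has probability at most $2e^{-c\delta^2M}$. Since $s=o(\delta^2M)$, a union bound proves the first claim.

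Centering subtracts from each $u_\vartheta(\bx_i)$ the vector $v=(\langle\theta'_k,\bar\bx\rangle)_k$. It satisfies $\langle\pi',v\rangle=0$ and $|v|\le C\sqrt\lambda\|\bar\bx_S\|$, and $\E\|\bar\bx_S\|^2=(s+\lambda)/n$. If $\lambda>1$, Lemma \ref{lse}(a) bounds the total change by $n|v|=O_P(\sqrt{Ms}+\sqrt n\lambda)$. If $\lambda\le1$, then $s\le n$ by \eqref{small}, so $\|\bX_S\|=O_P(\sqrt n)$ and
\[
\sum_i|u_\vartheta(\bx_i)|\le C\sqrt{n\lambda}\,\|\bX_S\|+Cn\lambda=O_P(n\sqrt\lambda).
\]
Lemma \ref{lse}(b) then bounds the change by $O_P(\lambda\sqrt{ns})=O_P(\sqrt{Ms})$. These bounds are uniform in $A$ and $\vartheta$, and they are $o_P(\delta M)$ by \eqref{small}.

\emph{Step 3: the two bounds.} Restrict the integral \eqref{F} to the event of Step 1 and apply Jensen's inequality. With \eqref{mass}, \eqref{bias} and \eqref{conc}, this gives the lower bound.

The product $\prod_iL_\vartheta(\bx_i)$ is convex in $\bX$, and $H\bX=\E_0[\bX\mid H\bX]$. Hence $\E_0\prod_iL_\vartheta(\bx_i-\bar\bx)\le1$. The columns in $A\cup U$ have density $\prod_iL_A(\bx_i)$ relative to Gaussian noise. Therefore
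\[
\E\exp\Big(F(A\cup U)-\sum_i\log L_A(\bx_i)\Big)=\E_0e^{F(A\cup U)}\le1.
\]
By Markov's inequality and \eqref{small}, the exponent on the left is at most $h(|U|)+\delta M$ for all $A,U$, except with probability $2^{s+1}e^{-\delta M}\to0$. Now apply \eqref{conc}.
\end{proof}

We measure the quality of a set $V\subseteq[p]$ by
\[
\err(V)=\frac{\lambda_{S\setminus V}}\lambda+\frac{h(|V\setminus S|)}M+\delta.
\]

\begin{lemma}\label{pilot}
If $n\ge(1+\epsilon)n^*$, then whp $\err(V_j)\le C(\delta+\sigma_j^2/\lambda)/\eta$ for all $j\in S\cup\{0\}$, where $\sigma_0=0$.
\end{lemma}
\begin{proof}
Let $A=V_j\cap S$, $T=S\setminus A$, $a=|A|$ and $u=|V_j\setminus S|$. We have
\[
h(a)+h(u)-h(a+u)=a\log(1+u/a)+u\log(1+a/u)\le a+u.
\]
Hence $\pen(a+u)\ge(1+\eta)(a\log(p/s)+h(u))$. Also $\pen(|S\setminus\{j\}|)\le\pen(s)=(1+\eta)(s\log(p/s)+3s)$. Compare $V_j$ with the feasible set $S\setminus\{j\}$. Lemmas \ref{crit} and \ref{info}(i) give
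\[
nd_T-(1+\eta)|T|\log(p/s)+\eta h(u)\le CM\sigma_j^2/\lambda+5\delta M+6s.
\]
Since $n\ge(1+\epsilon)n_{\rm grp}$, we have $|T|\log(p/s)\le nd_T/(1+\epsilon)$. By Lemma \ref{info}(i), the left side is therefore at least $cM\lambda_T/\lambda+\eta h(u)$. Finally $s\le\delta M$.
\end{proof}

\begin{lemma}\label{scores}
Fix $\gamma>0$ and a deterministic sequence $\omega\to0$. Whp:
\begin{itemize}
\item[(i)] $\|\hat\Sigma_V-\Sigma\|\le C\lambda\sqrt{\err(V)}$ for all $V$ with $\err(V)\le1$;
\item[(ii)] $\|\bP_V\bZ b_j\|^2\ge(1-\gamma)nJ_j$ for all $j\in S$ and all $V$ with $\err(V)\le\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
For $U\subseteq S^c$ put $k=h(|U|)+\delta M\ge|S\cup U|$. Apply (F3) given $\bZ$, and take a union bound using \eqref{small}. Whp, for all $U$,
\begin{equation}\label{noise}
\Big\|\frac{\Xi_{S\cup U}^\top H\Xi_{S\cup U}}n-I\Big\|\le C\Big(\sqrt{\frac kn}+\frac kn\Big),\qquad
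\Big\|\frac{\bZ^\top H\Xi_{S\cup U}}n\Big\|\le C\sqrt{\frac kn}.
\end{equation}
Whp we also have $\|n^{-1}\bZ^\top H\bZ-I\|\le\delta$. Take $U=V\setminus S$, so that $k/n\le\err(V)\lambda\ul$. Zeroing the rows of $B$ outside $V$ changes $B$ by at most $\sqrt{\lambda\err(V)}$ in norm, and $\|B\|\le\sqrt\lambda$. Substituting $\bX=\bZ B^\top+\Xi$ into $\hat\Sigma_V$ proves (i).

In the proof of (ii), all $o(\cdot)$ terms are uniform in $V$ and $j$. By (i), the top $r$ eigenvalues of $\hat\Sigma_V$ are positive, so their eigenvectors are supported on $V$. By (F4), their span has an orthonormal basis $\tilde W$ with $\|\tilde W-W\|=o(1)$. The matrix $Y=H\bX\tilde W$ is an orthogonal transformation of the first $r$ scores. By (i) and \eqref{noise},
\[
n^{-1}Y^\top Y=I+\Lambda+o(\lambda),\qquad n^{-1}Y^\top\bZ=\Lambda^{1/2}+o(\sqrt\lambda).
\]
Projecting onto the columns of $Y$ and using $c_0\lambda I\preceq\Lambda\preceq\lambda I$, we obtain
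\[
\|\bP_V\bZ b_j\|^2\ge(1-o(1))\,n\,b_j^\top\Lambda(I+\Lambda)^{-1}b_j.
\]
This proves (ii) when $\lambda\to\infty$, since $J_j\le\|b_j\|^2$. It also proves (ii) when $\lambda\to0$, by Lemma \ref{info}(iv).

It remains to treat the case where $\lambda$ has a finite positive limit. Constants may now depend on that limit. We have $\E[\zeta_z\mid x]=\psi(W^\top x)$, where $\psi$ is bounded by $C$ and is $C$-Lipschitz. Let $\Omega=\E\psi\psi^\top=\E\psi\zeta_z^\top$. Then $J_j=b_j^\top\Omega b_j$, and $\Omega\succeq cI$ by \eqref{lin}. Let $G$ have rows $\psi(W^\top\bx_i)$. By Chebyshev's inequality, whp both $n^{-1}G^\top HG$ and $n^{-1}G^\top H\bZ$ equal $\Omega+o(1)$, and $\|W^\top\bar\bx\|=o(1)$. By \eqref{noise} we have $\|H\bX_{S\cup V}\|\le C\sqrt n$, so
\[
\|Y-\bX W\|_F\le\|H\bX_{S\cup V}\|\,\|\tilde W-W\|_F+\sqrt n\,\|W^\top\bar\bx\|=o(\sqrt n).
\]
Choose one representative sample in each cell. Let row $i$ of $\tilde G$ be $\psi(Y_{i'})$, where $i'$ represents the cell of $i$ and $Y_{i'}$ is its row in $Y$. Since $\|Y\|_F^2\le Cn$, at most $C\eta^2n$ samples have one of their first $r$ scores in an unbounded interval of the grid. Every other sample has $\|Y_i-Y_{i'}\|\le\sqrt r\eta$. Hence $\|\tilde G-G\|_F=o(\sqrt n)$. The vector $H\tilde Gb_j$ lies in the range of $\bP_V$, so
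\[
\|\bP_V\bZ b_j\|^2\ge\frac{\langle H\tilde Gb_j,\bZ b_j\rangle^2}{\|H\tilde Gb_j\|^2}=(1+o(1))\,n\,b_j^\top\Omega b_j.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{up}}
\begin{proof}
\emph{Dominant features.} By Lemmas \ref{pilot} and \ref{scores}(i), whp
\[
\|\hat\Sigma_{V_0}-\Sigma\|\le C\lambda\sqrt{\delta/\eta}=o(\eta^2\lambda).
\]
Since $c_0\lambda\le\|\Sigma\|\le\lambda$, Step 3 selects no noise feature, and it selects every $j$ with $\sigma_j^2>2\eta^2\lambda$.

\emph{Noise features in Step 2.} If $j\notin S$, then $\bX_j$ is standard Gaussian and independent of $\bP_{V_j}$. By (F2), Step 2 selects $j$ with probability at most $\eta/p$. So whp it selects no noise feature.

\emph{Relevant features in Step 2.} Let $S'=\{j\in S:\sigma_j^2\le2\eta^2\lambda\}$. By Lemma \ref{pilot}, whp $\err(V_j)\le C\eta$ for all $j\in S'$. Let $t(j)$ be the position of $j$ in the ordering of the visible variances. Fix $\gamma>0$ with $(1+2\gamma)^2<1+\epsilon$. By Lemma \ref{scores}(ii) and $n\ge(1+\epsilon)n_{\rm ind}$, whp
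\begin{equation}\label{signal}
\|\bP_{V_j}\bZ b_j\|\ge(1+2\gamma)\big(\sqrt{2\log p}+\sqrt{2\log t(j)}\big)\qquad(j\in S').
\end{equation}
The rank of $\bP_{V_j}$ is at most $K+(2\eta^{-2}+2)^{K-1}$, and $1/\eta\le\log\log p$. So the threshold in Step 2 is at most $(1+\gamma)\sqrt{2\log p}$.

Let $e_j$ be the unit vector in the direction of $\bP_{V_j}\bZ b_j$, or a fixed unit vector if this is zero. It is independent of $\Xi_j$, so $\langle e_j,\Xi_j\rangle$ is standard normal. Under \eqref{signal} we have $\|\bP_{V_j}\bX_j\|\ge\|\bP_{V_j}\bZ b_j\|+\langle e_j,\Xi_j\rangle$. Thus $j\in S'$ can be missed only if
\[
-\langle e_j,\Xi_j\rangle\ge\gamma\sqrt{2\log p}+(1+2\gamma)\sqrt{2\log t(j)}.
\]
These events have total probability at most $p^{-\gamma^2}\sum_{t\ge1}t^{-(1+2\gamma)^2}\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{low}}
\begin{proof}
Regard shuffling the columns, running the selector and undoing the shuffle as one randomized selector. It treats the features symmetrically. Let $\mathcal E$ be the event that it returns $S$. We must show $\PP(\mathcal E)\to0$.

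For nonempty $T\subseteq S$, let $\QQ_T$ be the law of the data when the columns in $T$ are replaced by independent noise. Under $\QQ_T$ the columns in $T\cup S^c$ are exchangeable given the others. Hence
\[
\QQ_T(\mathcal E)\le e^{-\Gamma_T},\qquad\Gamma_T=\log\binom{p-s+|T|}{|T|}\ge\max\{|T|\log(p/s),\ \log(p-s)\}.
\]
For any law $\PP'$ of the data with a density, and any $y$, it follows that
\begin{equation}\label{com}
\PP'(\mathcal E)\le\PP'\Big(\log\frac{d\PP'}{d\QQ_T}>y\Big)+e^{y-\Gamma_T}.
\end{equation}

\emph{Step 1: the group obstruction.} Suppose some $T$ has $nd_T\le(1-\epsilon/2)\Gamma_T$. Under $\PP$, the variable $\log(d\PP/d\QQ_T)=\sum_i\ell_T(\bx_i)$ has mean $nd_T$. By Lemma \ref{info}(iii), its variance is at most $C(\Gamma_T+\Gamma_T^2/n)=o(\Gamma_T^2)$. Chebyshev's inequality and \eqref{com} with $y=(1-\epsilon/4)\Gamma_T$ give $\PP(\mathcal E)\to0$. This settles the case $n\le(1-\epsilon)n_{\rm grp}$.

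In the remaining case there is a $t$ with
\[
nJ_{(t)}/2\le(1-\epsilon)\big(\sqrt{\log p}+\sqrt{\log t}\big)^2.
\]
We may assume $\log t/\log p\to\beta\in[0,1]$. If $\beta=0$, Step 1 applies to a single feature, because $d_{\{j\}}\le J_j/2$. So let $\beta>0$.

\emph{Step 2: shifted laws.} Among the $t$ features with the smallest $J_j$, let $T$ consist of the $\tau=\lceil t/\log t\rceil$ with the smallest $\sigma_j$. Then $\lambda_T\le\tau\lambda/t=o(\lambda)$ and $\log\tau\sim\beta\log p$. Put $A=S\setminus T$ and $\alpha=\sqrt\beta/(1+\sqrt\beta)$. All estimates below are uniform over $j\in T$. We have
\begin{equation}\label{split}
\frac{\alpha^2nJ_j}2\le(1-\epsilon+o(1))\log\tau,\qquad\frac{(1-\alpha)^2nJ_j}2\le(1-\epsilon+o(1))\log p.
\end{equation}
Let $g_j(x)=\E[\theta_{zj}\mid x_A]$. By Lemma \ref{info}(ii), $\E g_jx_j=\E g_j^2=(1-o(1))J_j$. Moreover $|g_j|\le C\sigma_j$, and $\sigma_j^2\le C(1+J_j)$ by Lemma \ref{info}(i). As $nJ_j\le8\log p$, Lemma \ref{info}(iii) yields
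\begin{equation}\label{var}
n\big(\E g_j^4+\E g_j^2x_j^2+\Var(\ell_{\{j\}})\big)\le Cn(J_j+J_j^2)=o(\log^2p).
\end{equation}
Let $\PP_j$ be the law obtained by subtracting $\alpha g_j(\bx_i)$ from the entry $x_{ij}$, for every $i$.

\emph{Step 3: after the shift, feature $j$ is lost in the noise.} The shift depends only on the columns in $A$, so it has Jacobian one. Dividing the densities shows that $\log(d\PP_j/d\QQ_{\{j\}})$ has the same law under $\PP_j$ as
\[
\sum_i\Big(\ell_{\{j\}}(\bx_i)-\alpha g_j(\bx_i)x_{ij}+\frac{\alpha^2}2g_j(\bx_i)^2\Big)
\]
has under $\PP$. The mean of this sum is
\[
n\Big(d_{\{j\}}-\big(\alpha-\tfrac{\alpha^2}2\big)\E g_j^2\Big)\le\big((1-\alpha)^2+o(1)\big)\frac{nJ_j}2\le(1-\epsilon+o(1))\log p.
\]
Its variance is $o(\log^2p)$ by \eqref{var}. Taking $y=(1-\epsilon/2)\log p$ in \eqref{com} gives $\max_{j\in T}\PP_j(\mathcal E)\to0$.

\emph{Step 4: a shift at a random $j$ cannot be noticed.} On the space that includes the labels,
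\[
\mathcal R_j:=\frac{d\PP_j}{d\PP}=\exp\Big(-\alpha\sum_ig_j(\bx_i)\Xi_{ij}-\frac{v_j}2\Big),\qquad v_j=\alpha^2\sum_ig_j(\bx_i)^2.
\]
Given the labels and $\bX_A$, the $\mathcal R_j$ are independent with mean one under $\PP$. Under $\PP_j$, the conditional law of $\log\mathcal R_j$ is $\mathcal N(v_j/2,v_j)$. The law of $v_j$ is the same under both measures, and \eqref{split} and \eqref{var} give $v_j/2\le(1-\epsilon+o_P(1))\log\tau$. Hence $\PP_j(\mathcal R_j>\tau^{1-\epsilon/2})\to0$. Put
\[
\mathcal R=\frac1\tau\sum_{j\in T}\mathcal R_j1_{\{\mathcal R_j\le\tau^{1-\epsilon/2}\}}.
\]
Then $\E\mathcal R\to1$. The conditional mean of $\mathcal R$ is at most $1$, and its conditional variance is at most $\tau^{-\epsilon/2}$. Therefore $\E|\mathcal R-1|\to0$, and
\[
\PP(\mathcal E)=\E[\mathcal R1_{\mathcal E}]+o(1)\le\frac1\tau\sum_{j\in T}\PP_j(\mathcal E)+o(1)\to0.\qedhere
\]
\end{proof}

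\subsection{Proof of Theorem \ref{poly}}
\begin{proof}
By the analysis of Step 2 in the proof of Theorem \ref{up}, it suffices to show that whp $\|\bP_{V_j}\bZ b_j\|^2\ge(1-o(1))nJ_j$ for all $j\in S$.

If $\lambda$ is bounded, then $M\asymp n\lambda^2$ and $\err(V_j)\le\sigma_j^2/\lambda+2p/M+\delta\to0$ uniformly. So Lemma \ref{scores}(ii) applies.

Let $\lambda\to\infty$. As operators on $\mathbf1^\perp$,
\[
H\bX_{V_j}\bX_{V_j}^\top H-pH=H\bZ\Lambda\bZ^\top H+H\big(\bZ B^\top\Xi^\top+\Xi B\bZ^\top+\Xi\Xi^\top-pI-\bX_j\bX_j^\top\big)H.
\]
By (F2) and (F3), uniformly in $j$, the last term has norm
\[
O_P\big(n\sqrt\lambda+\sqrt{np}+n+n\max_l\sigma_l^2+\log p\big)=o_P(n\lambda).
\]
Whp the first term on the right has rank $r$ and nonzero eigenvalues at least $c_0n\lambda/2$. By (F4), the span of the first $r$ scores is within $o_P(1)$ of the column space of $H\bZ$. Hence $\|\bP_{V_j}\bZ b_j\|^2\ge(1-o_P(1))n\sigma_j^2$ uniformly in $j$, and $\sigma_j^2\ge J_j$.
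\end{proof}

\subsection{Proof of Theorem \ref{orig}}
\begin{proof}
Here constants may depend on $\pi$ and $\mu$. Let $y=(\mu_{z_i})_i$ and $v=\|Hy\|^2$. We condition on labels whose frequencies are within $n^{-1/4}$ of $\pi$, which holds whp. Then $v\sim n\sigma^2$. Define the loss $l(\cC)=1-\|\bP_\cC y\|^2/v\in[0,1]$. It vanishes at the true partition $\cC^*$.

\emph{Step 1: partitions with small loss rank the features correctly.} The number $vl(\cC)$ is the within-cluster sum of squares of $y$. Attach to each cluster of $\cC$ the label $k$ whose $\mu_k$ is nearest to the mean of $y$ on that cluster. Every sample in the cluster with a different label contributes at least $c$ to the sum of squares. So there are at most $Cnl(\cC)$ such samples in total. If $l(\cC)\le l_0$ with $l_0$ small, every label must be attached to some cluster, and so to exactly one. Then $\cC$ arises from $\cC^*$ by moving at most $Cnl_0$ samples. The number of such partitions is at most $e^{n\phi}$, where $\phi=\phi(l_0)>0$ tends to $0$ with $l_0$.

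By (F2), $\|\bP_\cC\Xi_j\|\le\sqrt K+\sqrt{2w}$ with probability at least $1-e^{-w}$. Take $w=\log s+2n\phi$ for $j\in S$ and $w=\log p+2n\phi$ otherwise. Whp, every $\cC$ with $l(\cC)\le l_0$ satisfies
\[
\min_{j\in S}\sqrt{a_j(\cC)}-\max_{j\notin S}\sqrt{a_j(\cC)}\ge\sqrt{(1-l_0)v}-\sqrt{2\log p}-\sqrt{2\log s}-2\sqrt K-4\sqrt{n\phi}.
\]
By \eqref{new}, the right side is positive for a small fixed $l_0$ and large $n$. It remains to show that the partitions in (I) and (II) have loss at most $l_0$.

\emph{Step 2: proof of (I).} There are at most $K^n$ partitions, and $\sum_Up^{-|U|}\le e$. By (F2), whp, for all $\cC$ and all $U\subseteq S^c$ with $|U|\le s$,
\[
\|\bP_\cC\Xi_S\|_F\le\sqrt{Ks}+C\sqrt n,\qquad\|\bP_\cC\Xi_U\|_F\le\sqrt{2|U|\log p}+\sqrt{Ks}+C\sqrt n.
\]
For large $n$ we have $\sqrt{Ks}+C\sqrt n\le\gamma\sqrt{sv}$ with $\gamma=C'/\sqrt\kappa$. By \eqref{new} we also have $2\log p\le(1-\epsilon')v$ with $\epsilon'=\epsilon/3$. Let $(\cC,V)$ maximize \eqref{l0}, and put $t=|V\setminus S|/s$. Comparison with $(\cC^*,S)$ and the triangle inequality give
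\[
1-\gamma\le\sqrt{(1-t)(1-l(\cC))+t(1-\epsilon')}+2\gamma\le\sqrt{1-\epsilon'l(\cC)}+2\gamma.
\]
Thus $l(\cC)\le6\gamma/\epsilon'\le l_0$ for large $\kappa$. Since $V$ consists of the $s$ largest $a_j(\cC)$, Step 1 gives $V=S$.

\emph{Step 3: proof of (II).} For $V=[p]$ and for $V=S$,
\[
\sum_{j\in V}a_j(\cC)=sv(1-l(\cC))+2\Big\langle\bP_\cC y,\sum_{j\in S}\Xi_j\Big\rangle+\|\bP_\cC\Xi_V\|_F^2.
\]
The inner product is Gaussian with variance at most $sv$. The last term is chi-squared with $(K-1)|V|$ degrees of freedom. By a union bound over partitions, whp the two random terms deviate from their means by at most $C(n\sqrt s+\sqrt{np})$ for all $\cC$. These means do not depend on $\cC$. So every maximizing partition satisfies
\[
l(\cC)\le C\Big(\frac1{\sqrt s}+\sqrt{\frac p{s^2n}}\Big)\le\frac{2C}{\sqrt\kappa}\le l_0.
\]
By Step 1, the first iteration selects $S$, and so does every later one.
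\end{proof}

\begin{thebibliography}{99}\small
\bibitem{RD} A. Raftery and N. Dean. Variable selection for model-based clustering. \emph{J. Amer. Statist. Assoc.} 101, 2006.
\bibitem{PS} W. Pan and X. Shen. Penalized model-based clustering with application to variable selection. \emph{J. Mach. Learn. Res.} 8, 2007.
\bibitem{WT} D. Witten and R. Tibshirani. A framework for feature selection in clustering. \emph{J. Amer. Statist. Assoc.} 105, 2010.
\bibitem{CWLX} X. Chang, Y. Wang, R. Li and Z. Xu. Sparse k-means with $\ell_\infty/\ell_0$ penalty for high-dimensional data clustering. arXiv:1403.7890, 2014. Journal version: \emph{Statist. Sinica} 28, 1265--1284, 2018.
\bibitem{ASW} M. Azizyan, A. Singh and L. Wasserman. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. arXiv:1306.2035, 2013.
\bibitem{VAC} N. Verzelen and E. Arias-Castro. Detection and feature selection in sparse mixture models. \emph{Ann. Statist.} 45, 2017.
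\bibitem{JKW} J. Jin, Z. T. Ke and W. Wang. Phase transitions for high dimensional clustering and related problems. \emph{Ann. Statist.} 45, 2017.
\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
\bibitem{RZ} J. Raymaekers and R. Zamar. Regularized K-means through hard-thresholding. arXiv:2010.00950, 2020.
\bibitem{ZZF} P. Zhao, D. Zhuang and L. Feng. Sparse $K$-spatial-median clustering for high-dimensional data. arXiv:2605.00598, 2026.
\bibitem{PRH} T. Pham, A. Rinaldo and N. Ho. Latent recovery in high-dimensional Gaussian mixtures: sparsity and separation. arXiv:2612.08610, 2026.
\bibitem{BNST} C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46, 2018.
\bibitem{BIS} C. Butucea, Yu. Ingster and I. Suslina. Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM Probab. Stat.} 19, 2015.
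\bibitem{HWX} B. Hajek, Y. Wu and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{SC} J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem{BC} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{DWYZ} N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.} 51, 2023.
\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{LWB} M. L\"offler, A. Wein and A. Bandeira. Computationally efficient sparse clustering. \emph{Inf. Inference} 11, 2022.
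\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{DK} C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
\end{thebibliography}
\end{document}
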